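\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exponential Learning with Uncoordinated Step-Sizes\\ in Multi-Carrier Cognitive Radio Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interference pricing game of D'Oro, Mertikopoulos, Moustakas and Palazzo, secondary users reach Nash equilibrium through an exponential learning algorithm in which everybody updates in every slot with the same step-size. We remove this coordination. With static channels and convex differentiable prices, play approaches the Nash set whenever each user's own step-sizes tend to zero and have infinite sum. If the marginal prices are Lipschitz, an explicit upper bound on the steps can replace their decay. The steps of different users need not be related, users may pause for arbitrarily long, and measurements may have bounded delays. If the marginal prices are Lipschitz and each user-specific price is piecewise quadratic or strongly convex, then, for all channel gains and all sufficiently small steps, the length of the trajectory is bounded independently of the schedule. The powers then converge to a single equilibrium even when there is a continuum of equilibria. Under i.i.d.\ fading with a differentiable mean potential, uncoordinated play approaches the Nash set almost surely if each user's steps are non-anticipating, have infinite sum, and either have summable $\nu$-th powers (for gains with a moment of order $\nu\ge2$) or are $o(1/\log n)$ (for gains with an exponential moment). Counterexamples show that neither differentiability nor the restriction on user-specific prices can simply be dropped, and that $o(1/\log n)$ cannot be relaxed to $O(1/\log n)$.
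\end{abstract}

\section{Introduction}

Cognitive radio lets unlicensed secondary users (SUs) transmit in licensed bands as long as the primary users are protected from excessive interference \cite{Hay05}. Pricing provides such protection without central scheduling: the operator charges for interference, and each SU weighs throughput against cost. For this to work, the SUs must be able to find an equilibrium by themselves. They typically belong to different owners and sleep at different times, so it matters how much they need to agree on in advance.

Building on \cite{MBML12}, D'Oro, Mertikopoulos, Moustakas and Palazzo \cite{DMMP15} studied a multi-carrier pricing game of this kind. They proposed an exponential learning algorithm based on local measurements, and gave convergence theorems for static and fast-fading channels \cite[Thms.~2 and~3]{DMMP15}. These theorems require all users to update simultaneously with one common step-size sequence. The requirement is built into the proofs, which add up the users' Bregman divergences from an equilibrium. Fixed ratios between the users' steps can be absorbed as weights in this sum, but ratios that vary freely cannot.

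Much is now known for a common step-size. Constant steps are covered for smooth convex problems in \cite{BBT17}, and noisy learning in general games is treated in \cite{MBNS17,MHC24}. In stochastic approximation, steps with summable $\nu$-th powers suffice under a $\nu$-th moment and a drift condition \cite{NNNM26}, and steps of order $o(1/\log n)$ suffice for sub-Gaussian noise \cite{Ben99}.

The results that we know for unequal steps restrict the schedule or the problem. The asynchronous schemes of \cite{Bor98,MBNS17} have all users update at comparable rates. Player-specific steps are constant in \cite{PPP17} and follow a prescribed adaptive rule in \cite{HAM21}. Asynchronous water-filling tolerates very general schedules \cite{SPB08}, but under contraction conditions that fail in multiple access channels \cite{MBML12}. Closest in spirit is the work of Kolumbus, Levy and Nisan \cite{KLN23} on proportional response, a multiplicative update for linear Fisher markets. They allow adversarial scheduling under a liveness constraint, and obtain convergence to a single equilibrium for generic markets.

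In optimization, coordinate descent is known to converge under almost cyclic orders \cite{LT92}, and free orders have been analyzed for dual relaxation methods with strictly convex primal costs \cite{Kiw97}. G\"unt\"urk and Thao \cite{GT19} proved that relaxed projections onto finitely many subspaces of a Euclidean space, taken in any order, produce paths of finite length. These results do not cover exponential learning, which slows down near the boundary of the feasible set and has rest points there that are not equilibria.

In this paper, we let every user run the algorithm of \cite{DMMP15} with its own nonnegative step-sizes of infinite sum, with no relation between different users. We establish the following properties:
\begin{enumerate}
\item \emph{Convergence to the Nash set.} For static channels and convex differentiable prices, play approaches the Nash set if the steps vanish. With Lipschitz marginal prices, it suffices that they stay below an explicit constant (Theorem~\ref{thm:set}).
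\item \emph{Bounded total adjustment.} If the marginal prices are Lipschitz, each user-specific price is piecewise quadratic or strongly convex, and the steps are small enough, then the length of the trajectory is bounded by a constant of the game. The powers thus converge to one equilibrium for \emph{every} gain matrix (Theorem~\ref{thm:length}).
\item \emph{Robustness to fading.} For i.i.d.\ gains and a differentiable mean potential, convergence to the Nash set holds almost surely under the two step-size conditions quoted above (with a $\nu$-th moment, $\nu\ge2$, or an exponential moment), imposed on each user separately (Theorem~\ref{thm:fading}).
\end{enumerate}
The proofs use no Bregman divergence. We write each update as a sum of power transfers between pairs of subcarriers, and exploit the fact that there are only finitely many transfer directions. Section~\ref{sec:model} presents the model, Sections~\ref{sec:static} and~\ref{sec:fading} give the results, and Section~\ref{sec:examples} tests their hypotheses with counterexamples.

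\section{System Model}\label{sec:model}

We use the model of \cite{DMMP15}. Users $k=1,\dots,K$ transmit to a common receiver over subcarriers $s=1,\dots,S$, with channel gains $g_{ks}\ge0$ (not all zero) and noise powers $\sigma_s^2>0$. User $k$ has a budget $P_k>0$ and chooses its powers in
\[
\X_k=\Big\{p_k\in\R_+^S:\ \sum\nolimits_s p_{ks}\le P_k\Big\}.
\]
We put $\X=\prod_k\X_k$ and $P=\sum_kP_k$. The aggregate interference on subcarrier $s$ is $w_s=\sum_kg_{ks}p_{ks}$, and the utility of user $k$ is its rate minus its charges:
\begin{equation}
u_k(p)=\sum_s\log\frac{\sigma_s^2+w_s}{\sigma_s^2+w_s-g_{ks}p_{ks}}-\pi_0(w)-\pi_k(p_k).
\end{equation}
The \emph{flat price} $\pi_0$ and the \emph{user-specific prices} $\pi_k$ are convex functions on $\R^S$, nondecreasing over the feasible range. Two examples from \cite{DMMP15} are linear pricing and violation pricing,
\[
\pi_0^{\rm LP}(w)=\lambda_0\sum\nolimits_s w_s/I_s,\qquad
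\pi_0^{\rm VP}(w)=\lambda_0\sum\nolimits_s[w_s/I_s-1]_+,
\]
where $I_s>0$ is the primary users' tolerance and $[x]_+=\max\{x,0\}$.

A profile $p^*\in\X$ is a \emph{Nash equilibrium} if each $p_k^*$ maximizes $u_k(\,\cdot\,;p^*_{-k})$ over $\X_k$. We denote the set of equilibria by $\X^*$. The game has the concave potential
\begin{equation}\label{eq:V}
V(p)=\sum\nolimits_s\log(\sigma_s^2+w_s)-\pi_0(w)-\sum\nolimits_k\pi_k(p_k),
\end{equation}
in the sense that $u_k-V$ does not depend on $p_k$. We regard $V$ as a concave function on all of $\R^{KS}$ by continuing each logarithm along its tangent for $w_s<0$.

For static channels, we use three increasingly strong assumptions:
\begin{enumerate}
\item[(A1)] All prices are differentiable.
\item[(A2)] For $k=0,\dots,K$, we have $\|\nabla\pi_k(x)-\nabla\pi_k(x')\|_\infty\le L_k\|x-x'\|_1$ on $\R^S$.
\item[(A3)] (A2) holds, and each $\pi_k$ with $k\ge1$ is strongly convex or piecewise quadratic.
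\end{enumerate}
Here, \emph{piecewise quadratic} means that $\R^S$ is covered by finitely many closed polyhedra on each of which $\nabla\pi_k$ is affine. Thus (A3) allows any flat price with Lipschitz gradient, together with user-specific prices that are zero, linear, or squared or Huber-smoothed violation charges. Under (A2), we have $\|\nabla V(p)-\nabla V(p')\|_\infty\le L\|p-p'\|_1$, where
\begin{equation}\label{eq:L}
L=\big(\max\nolimits_{k,s}g_{ks}^2\big)\big(L_0+\max\nolimits_s\sigma_s^{-4}\big)+\max\nolimits_{k\ge1}L_k .
\end{equation}

\section{Equilibrium Analysis and Uncoordinated Learning}\label{sec:static}

\subsection{Structure of the Nash set}

Under (A1), the users' marginal utilities form the vector $v=\nabla V$, with
\begin{equation}\label{eq:v}
v_{ks}(p)=g_{ks}\,r_s(w)-\frac{\partial\pi_k}{\partial p_{ks}},\qquad
r_s(w)=\frac1{\sigma_s^2+w_s}-\frac{\partial\pi_0}{\partial w_s}.
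\end{equation}
We first locate the possible sources of multiple equilibria.

\begin{proposition}\label{prop:nash}
Under \textup{(A1)}, $\X^*$ is the set of maximizers of $V$ on $\X$, and all equilibria produce the same interference $w^*$. For Lebesgue-almost all gains, two equilibria can differ on subcarrier $s$ only if $r_s(w^*)=0$ and at least two users have prices that are not strictly increasing in $p_{ks}$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:nash}.\end{IEEEproof}

For differentiable prices, this contains both uniqueness conditions of \cite[Thm.~1]{DMMP15}. Multiplicity is nevertheless not exceptional. If $S=1$, $K\ge2$, $\sigma_1=1$ and the only price is $\pi_0(w)=w/2$, every feasible profile with $w=1$ is an equilibrium. We therefore distinguish between convergence to $\X^*$ and convergence to a point.

\subsection{Exponential learning without a common schedule}

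Each user keeps a score vector $y_k(n)\in\R^S$, with $y_k(1)$ arbitrary. In slot $n=1,2,\dots$, it sets
\begin{equation}\label{eq:XL}\tag{XL}
p_{ks}(n)=P_k\frac{\exp y_{ks}(n)}{1+\sum_{s'}\exp y_{ks'}(n)},\qquad
y_k(n+1)=y_k(n)+\gamma_k(n)\,\hat v_k(n).
\end{equation}
The step-sizes $\gamma_k(n)\ge0$ are arbitrary, and $\gamma_k(n)=0$ means that user $k$ does not update. The feedback is $\hat v_k(n)=v_k(p(n-\tau_k(n)))$, with integer delays $0\le\tau_k(n)\le\min\{D,n-1\}$ for some fixed $D\ge0$. The algorithm of \cite{DMMP15} is the case $\gamma_k(n)=\gamma_n$, $D=0$, $y(1)=0$. We call user $k$ \emph{persistent} if $\sum_n\gamma_k(n)=\infty$.

\begin{theorem}\label{thm:set}
Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(i)}] \textup{(A1)}, and $\gamma_k(n)\to0$ for every $k$;
\item[\textup{(ii)}] \textup{(A2)}, and $\gamma_k(n)\le1/[4LP(1+D)]$ for all $k$ and $n$.
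\end{enumerate}
Then $v(p(n))$ converges, and every persistent user plays a best response at every cluster point of $p(n)$. In particular, if all users are persistent, then $\operatorname{dist}(p(n),\X^*)\to0$ and $w(p(n))\to w^*$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:set}.\end{IEEEproof}

If the equilibrium is unique, the powers converge to it. Otherwise, the schedule might keep them circulating near $\X^*$ forever. Our second theorem excludes this under (A3).

\begin{theorem}\label{thm:length}
Assume \textup{(A3)}. There is a constant $B\ge1$, depending only on the gains, noise powers, budgets and prices, such that every run of \eqref{eq:XL} with $\gamma_k(n)\le1/[4LP(1+BD)]$ for all $k$ and $n$ satisfies
\begin{equation}
\sum_{n=1}^\infty\|p(n+1)-p(n)\|_1\le B .
\end{equation}
If the bound on the steps holds only for large $n$, the sum is still finite. In both cases $p(n)$ converges, and its limit is a Nash equilibrium if all users are persistent.
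\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:length}.\end{IEEEproof}

\begin{remark}
Both theorems are deterministic, so the schedule may be chosen by an adversary who observes the play. Without delays, the step bound in Theorem~\ref{thm:length} is the explicit number $1/(4LP)$. Persistence cannot be dropped from the equilibrium conclusions, since a user with summable steps has bounded scores and cannot approach the boundary of $\X_k$.
\end{remark}

\begin{remark}
Theorem~2 of \cite{DMMP15} assumes common steps with $\sum_n\gamma_n=\infty$ and $\sum_{j\le n}\gamma_j^2/\sum_{j\le n}\gamma_j\to0$, and its proof uses a smooth potential. For nonincreasing steps, the second condition amounts to $\gamma_n\to0$, so Theorem~\ref{thm:set} includes this case. We do not cover steps with infinitely many large spikes. Nor do we cover static prices with kinks, for which uncoordinated learning can fail (Section~\ref{ex:kink}).
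\end{remark}

\section{Fast-Fading Channels}\label{sec:fading}

Now let the gain matrices $g(n)$ be i.i.d.\ with finite mean, and let $\pi_0$ be Lipschitz. The users maximize their mean utilities, so the potential is $\bar V(p)=\E V(p;g)$. In place of (A1), we assume:
\begin{enumerate}
\item[(A4)] $\bar V$ is differentiable at every point of $\X$.
\end{enumerate}
By dominated convergence, (A4) holds if all prices are differentiable. It also holds for $\pi_0^{\rm VP}$ with differentiable user-specific prices if $g$ has a density, because then $w_s=I_s$ has probability zero at each $p$.

Users run \eqref{eq:XL} with the undelayed feedback $\hat v(n)$ given by \eqref{eq:v} at $p(n)$ and $g(n)$, with a fixed measurable choice of subgradients at kinks. The steps may be random but must be \emph{non-anticipating}. This means that, for some filtration $(\F_n)$, the steps $\gamma_k(n)$ are $\F_{n-1}$-measurable, while $g(n)$ is $\F_n$-measurable and independent of $\F_{n-1}$.

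\begin{theorem}\label{thm:fading}
In this setting, assume \textup{(A4)} and let all users be persistent almost surely. Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(i)}] for some $\nu\ge2$, $\E\|g\|_1^\nu<\infty$ and $\sum_n\gamma_k(n)^\nu<\infty$ a.s.\ for every $k$;
\item[\textup{(ii)}] for some $t>0$, $\E\exp(t\|g\|_1)<\infty$ and $\gamma_k(n)\log n\to0$ a.s.\ for every $k$.
\end{enumerate}
Then the distance from $p(n)$ to the Nash set of the mean game tends to zero almost surely. If $g$ has a density, this set is a single point.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fading}.\end{IEEEproof}

\begin{remark}
Case (ii) includes i.i.d.\ Rayleigh and Rician fading. For instance, user $k$ may take $\gamma_k(n)=n^{-\alpha_k}$ with its own exponent $\alpha_k\in(0,1]$, and may skip any slots as long as it remains persistent. The proof of \cite[Thm.~3]{DMMP15} uses martingale-difference noise and common, nonincreasing, square-summable steps. For i.i.d.\ gains, this falls under (i) with $\nu=2$. The statement of that theorem allows more general steps, but it fails in that generality (Section~\ref{ex:log}).
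\end{remark}

\section{Counterexamples}\label{sec:examples}

All three examples use zero initial scores and no delays. In the first two, every user is persistent and $\gamma_k(n)\in\{0,1/n\}$.

\subsection{With a kink, play need not approach the Nash set}\label{ex:kink}

Take $K=3$, $S=2$, $\sigma_s=1$, gains $g_1=(1,0)$, $g_2=(1,\frac14)$, $g_3=(0,1)$, and budgets $2,\frac12,2$. Use violation pricing with $\lambda_0=I_1=1$ and $I_2=3$, taking slope $0$ at the kink. Let $\pi_1=\pi_2=0$ and $\pi_3=(p_{31}+p_{32})/2$. Since $w_2<3$ on $\X$, the best response of user 3 forces $w_2=1$ at every equilibrium. Also, $v_{11}=v_{21}$ is at least $\frac12$ when $w_1\le1$ and at most $-\frac12$ otherwise, while $v_{12}=0$ and $\frac1{16}\le v_{22}\le\frac14$. We repeat three phases, with one user moving in each slot.
\begin{enumerate}
\item User 1 moves if $w_1\le1$, and user 2 moves otherwise. If this went on forever, user 2 would be persistent: if not, user 1 would be, so $p_{11}\to2$ and user 1 would stop moving. Hence $p_{22}\to\frac12$. We end the phase when $w_1>1$ and $p_{22}>0.4$, so that $p_{11}>0.9$.
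\item User 2 moves if $w_1\le1$, and user 1 moves otherwise. Again user 2 would be persistent, since otherwise $p_{11}\to0$ and user 1 would stop moving. Hence $p_{21}\to\frac12$. We end the phase when $w_1\le1$ and $p_{21}>0.4$, so that $p_{22}<0.1$ and $p_{11}<0.6$.
\item User 3 moves until its steps in this phase add up to at least $1$.
\end{enumerate}
The powers of users 1 and 2 do not converge, so both are persistent. Every second phase changes $w_2$ by more than $0.075$. Hence $w_2\not\to1$, and $\operatorname{dist}(p(n),\X^*)\not\to0$.

\subsection{Under (A2) alone, the powers need not converge}

This example is in the spirit of the cycling examples for coordinate descent in \cite{Pow73,BP22}. Take $K=3$, $S=2$, gains $g_1=(1,1)$, $g_2=(1,0)$, $g_3=(0,1)$, and budgets $10,5,5$. Put $x=p_1-(2,2)$ and $z=(3-p_{21},3-p_{32})\in[-2,3]^2$. With $T(a,b)=[a-1]_+^2/(12-b)$, let
\[
f(x)=T(x_1,x_2)+T(x_2,-x_1)+T(-x_1,-x_2)+T(-x_2,x_1).
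\]
This function is convex with locally Lipschitz gradient on $\|x\|_2<12$, and $\|x\|_2<9$ on $\X_1$. To extend it to $\R^2$, multiply it by a smooth cutoff that equals $1$ up to radius $10$ and $0$ beyond radius $11$, and add a large multiple of $[\|x\|_2-9]_+^2$. Now set $\sigma_s^2=M$ and
\[
\pi_0(w)=\sum_s\Big[\log\Big(1+\frac{w_s}M\Big)-\frac{w_s}{2M}+\frac{(w_s-5)^2}{2M^2}\Big],\qquad
\pi_k(p_k)=\frac{\ip{g_k}{p_k}}{2M}+\mathbf 1_{\{k=1\}}\frac{f(x)}{M^2},
\]
continuing each term of $\pi_0$ along its tangent outside $[0,15]$. For large $M$, these prices are convex, nondecreasing over the feasible range, and satisfy (A2). On $\X$, the potential is a constant minus $M^{-2}J$, where $J=f(x)+\frac12\|x-z\|_2^2$.

Initially $z_1=\frac43$. Whenever $z_1>1$, freeze user 2 and let users 1 and 3 move. By Theorem~\ref{thm:set} and the first-order conditions, all cluster points of this phase would minimize $J$ over the feasible $(x,z_2)$. We claim that every minimizer has $z_2<-1$. Comparison with $x=(z_1,0)$, $z_2=0$ gives $|x_1-z_1|\le(z_1-1)/\sqrt6$, so $1<x_1<4$. Moreover, $z_2$ is the point of $[-2,3]$ nearest to $x_2$. If $z_2\ge-1$, then $x_2\ge-1$ and $\partial f/\partial x_2>0$, so lowering $x_2$ and $z_2$ together decreases $J$. This proves the claim, and we may end the phase with $z_2<-1$.

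The function $J$ is invariant under simultaneous quarter turns of $x$ and $z$. The rotated comparisons are feasible, and the budget of user 1 does not bind in them, since $p_{11}+p_{12}<9$ whenever a coordinate is to be raised. Freezing users 2 and 3 alternately thus gives the cycle
\[
z_1>1\ \longrightarrow\ z_2<-1\ \longrightarrow\ z_1<-1\ \longrightarrow\ z_2>1\ \longrightarrow\ z_1>1 .
\]
Let each phase accumulate a total step of at least $1$. Then all users are persistent, but $p_{21}(n)$ is infinitely often below $2$ and infinitely often above $4$.

\subsection{Steps of order $1/\log n$ can fail under fading}\label{ex:log}

Take $K=S=1$, $\sigma_1=1$, $P_1=2$, $\pi_0(w)=w/2$, $\pi_1=0$, and i.i.d.\ exponential gains of mean $1$. Since $\bar V'(0)>0>\bar V'(2)$, the equilibrium $p^*$ is interior. Let $\gamma(n)=c/\log(n+1)$ with $c>0$. If $p(n)\to p^*$, then $y(n)$ converges, so $\gamma(n)\hat v(n)\to0$. But $\hat v(n)\le1/p(n)-g(n)/2$, and the second Borel--Cantelli lemma gives $g(n)>\log(n+1)$ infinitely often, almost surely. Hence $p(n)\to p^*$ has probability zero.

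\section{Conclusions}

With convex differentiable prices and static channels, exponential learning approaches the Nash set as soon as each user separately takes vanishing steps of infinite sum. Under (A3) and a bound on the steps, the total power adjustment is bounded over all schedules, and persistent users settle at one equilibrium. Convergence to the Nash set extends to i.i.d.\ fading under the conditions of Theorem~\ref{thm:fading}.

We have not obtained convergence rates, and our constant $B$ depends on the gains and can be very large. We also leave open whether Theorem~\ref{thm:length} holds for all user-specific prices that satisfy (A2) and are separable across subcarriers.

\appendix[Technical Proofs]

We treat unused power as an extra subcarrier $s=0$, with $p_{k0}=P_k-\sum_{s\ge1}p_{ks}$ and $y_{k0}=v_{k0}=\hat v_{k0}=0$. We write $\delta_n=\|p(n+1)-p(n)\|_1$, with $\delta_n=0$ for $n\le0$.

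\subsection{Equilibrium analysis}\label{app:nash}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:nash}]
By concavity and differentiability, being an equilibrium and maximizing $V$ are both equivalent to the condition
\begin{equation}\label{eq:foc}
p_k^*\text{ maximizes }\ip{v_k(p^*)}{\cdot}\text{ over }\X_k
\end{equation}
for all $k$. Strict concavity of the logarithm shows that all maximizers have the same $w$.

We now use the envelope argument (see, e.g., \cite{MS02}). The function $\Phi(g)=\max_{\X}V(\,\cdot\,;g)$ is locally Lipschitz on $(0,\infty)^{KS}$, so it is differentiable almost everywhere. Let $g$ be such a point and let $p^*$ be any equilibrium for $g$. Then $\Phi-V(p^*;\,\cdot\,)$ has a minimum at $g$, so $\partial\Phi/\partial g_{ks}=r_s(w^*)p^*_{ks}$. If $r_s(w^*)\ne0$, this determines $p^*_{ks}$. If $r_s(w^*)=0$ and $\pi_k$ is strictly increasing in $p_{ks}$, then $p^*_{ks}>0$ would give $v_{ks}(p^*)<0$ by convexity, contrary to \eqref{eq:foc}. All such users therefore have $p^*_{ks}=0$. If at most one other user remains, its power is determined by $w_s^*$.
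\end{IEEEproof}

\subsection{Convergence to the Nash set}\label{app:set}

Let $\T$ be the set of \emph{transfers} $i=(k,s,s')$ with $0\le s'<s\le S$. Put $a_i=e_{ks}-e_{ks'}$, where the $e_{ks}$ are the unit vectors of $\R^{KS}$ and $e_{k0}=0$. Define
\[
q_i(p)=\ip{\nabla V(p)}{a_i},\qquad \hat q_i(n)=\ip{\hat v(n)}{a_i}.
\]
The first lemma is a discrete version of the pairwise imitation form of the replicator dynamics \cite{San10}.

\begin{lemma}\label{lem:transfer}
For any feedback $\hat v(n)$, a step of \eqref{eq:XL} has the form
\[
p(n+1)-p(n)=\sum_{i\in\T}d_i(n)\,\hat q_i(n)\,a_i,\qquad d_i(n)\ge0,\qquad\sum_id_i(n)\le\sum_k\gamma_k(n)P_k .
\]
Moreover, for $i=(k,s,s')$, we have $d_i=\gamma_kp_{ks}p_{ks'}\exp(\theta_i)/P_k$ with $|\theta_i|\le2\gamma_k\|\hat v_k\|_\infty$.
\end{lemma}

\begin{IEEEproof}
Fix $k$ and $n$ and omit them. With $Z=\sum_{s=0}^Sp_s\exp(\gamma\hat v_s)/P_k$, the new powers are $p_s^+=p_s\exp(\gamma\hat v_s)/Z$. Hence
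\[
p_s^+-p_s=\sum_{s'=0}^S\frac{p_sp_{s'}}{P_kZ}\big[\exp(\gamma\hat v_s)-\exp(\gamma\hat v_{s'})\big].
\]
By the mean value theorem, this is the stated form with $d_i=\gamma p_sp_{s'}\exp(\gamma\omega_i)/(P_kZ)$, for some $\omega_i$ between $\hat v_s$ and $\hat v_{s'}$. The bound on $\theta_i$ follows from $|\log Z|\le\gamma\|\hat v\|_\infty$. Finally, $d_i\le\gamma(p_s^+p_{s'}+p_sp_{s'}^+)/P_k$, and these bounds add up to at most $\gamma P_k$.
\end{IEEEproof}

We will also use the following consequence of the Cauchy--Schwarz inequality. If $d_i\ge0$ and $\sum_id_i\le\beta$, then for all real $c_i$,
\begin{equation}\label{eq:CS}
\Big\|\sum\nolimits_id_ic_ia_i\Big\|_1^2\le4\beta\sum\nolimits_id_ic_i^2 .
\end{equation}

The next lemma replaces the Bregman divergence argument. Its proof looks backward in time from a cluster point of lowest potential.

\begin{lemma}\label{lem:gradient}
Let $V$ be any concave function on $\R^{KS}$ that is differentiable at every point of $\X$. Suppose that $p(n)\in\X$, that $\delta_n\to0$, and that for all large $n$,
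\[
p(n+1)-p(n)=\sum\nolimits_ib_i(n)\big[q_i(p(n))+\chi_i(n)\big]a_i,\qquad b_i(n)\ge0 .
\]
Suppose also that, for every $i$ and every $\alpha>0$,
\begin{equation}\label{eq:noise}
\limsup_{m\to\infty}\ \sup_{n\ge m}\bigg(\Big|\sum_{j=m}^nb_i(j)\chi_i(j)\Big|-\alpha\sum_{j=m}^nb_i(j)\bigg)\le0 .
\end{equation}
Then $\nabla V(p(n))$ converges.
\end{lemma}

\begin{IEEEproof}
Choose a subsequence $p(n_l)\to\bar p$ with $V(\bar p)=\liminf_nV(p(n))$. Put $\bar q_i=q_i(\bar p)$ and
\[
\ell(p)=V(\bar p)+\ip{\nabla V(\bar p)}{p-\bar p},\qquad\Gamma=\ell-V\ge0 .
\]
If $p\in\X$ and $\Gamma(p)=0$, then $p$ minimizes $\Gamma$ on $\R^{KS}$, so $\nabla V(p)=\nabla V(\bar p)$. The gradient of a concave function is continuous on the set where it exists. By compactness, $\nabla V(p)\to\nabla V(\bar p)$ as $\Gamma(p)\to0$ in $\X$. It thus suffices to prove that $\Gamma(p(n))\to0$.

Suppose instead that $\Gamma(p(n))>\eta$ infinitely often for some $\eta>0$. By decreasing $\eta$, we may assume that
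\[
\bar q_i\,q_i(p)\ge\tfrac12\bar q_i^2\quad\text{for all $i$, whenever $p\in\X$ and }\Gamma(p)\le2\eta .
\]
This is possible because $\T$ is finite and the inequality is trivial when $\bar q_i=0$.

For large $l$, let $m_l$ be the last index before $n_l$ with $\Gamma(p(m_l))>\eta$. Then $m_l\to\infty$. Since $\Gamma(p(n_l))\to0$ and $\delta_n\to0$, we have $\Gamma(p(j))\le2\eta$ for $m_l\le j\le n_l$ when $l$ is large. With all inner sums taken over $m_l\le j<n_l$, condition \eqref{eq:noise} gives
\[
\ell(p(n_l))-\ell(p(m_l))\ge\sum_{i:\,\bar q_i\ne0}|\bar q_i|\bigg(\frac{|\bar q_i|}2\sum_jb_i(j)-\Big|\sum_jb_i(j)\chi_i(j)\Big|\bigg)\ge-o(1).
\]
Therefore $V(p(m_l))<\ell(p(m_l))-\eta\le V(\bar p)-\eta+o(1)$. This contradicts the choice of $\bar p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:set}]
We first show that $\delta_n\to0$. In case (i), this follows from Lemma~\ref{lem:transfer}, since $v$ is bounded on $\X$. In case (ii), Lemma~\ref{lem:transfer} and \eqref{eq:CS} give
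\[
\ip{\hat v(n)}{p(n+1)-p(n)}=\sum\nolimits_id_i(n)\hat q_i(n)^2\ge L(1+D)\delta_n^2 .
\]
The delay causes an error of size
\begin{equation}\label{eq:delay}
\|\hat v(n)-v(p(n))\|_\infty\le L\sum_{j=n-D}^{n-1}\delta_j .
\end{equation}
Since $\nabla V$ is Lipschitz, we obtain
\[
V(p(n+1))-V(p(n))\ge L\big(\tfrac12+D\big)\delta_n^2-\frac L2\sum_{j=n-D}^{n-1}(\delta_n^2+\delta_j^2).
\]
Summing gives $\frac L2\sum_n\delta_n^2\le\max_\X V-\min_\X V$, so again $\delta_n\to0$.

By uniform continuity and boundedness of the delays, $\hat v(n)-v(p(n))\to0$. Hence \eqref{eq:noise} holds with $b_i=d_i$ and $\chi_i=\hat q_i-q_i\to0$. By Lemma~\ref{lem:gradient}, $v(p(n))$ has a limit $v^\infty$.

Let user $k$ be persistent and put $t_k(n)=\sum_{j<n}\gamma_k(j)$. Then
\begin{equation}\label{eq:scores}
y_k(n)/t_k(n)\to v_k^\infty .
\end{equation}
Since $p_{ks}/p_{ks'}=\exp(y_{ks}-y_{ks'})$ for $0\le s,s'\le S$, we get $p_{ks}(n)\to0$ whenever $v^\infty_{ks}<\max_{0\le s'\le S}v^\infty_{ks'}$. Every cluster point $p^*$ has $v(p^*)=v^\infty$, so it satisfies \eqref{eq:foc} for user $k$. The remaining claims follow from compactness and Proposition~\ref{prop:nash}.
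\end{IEEEproof}

\subsection{Finite length of the trajectory}\label{app:length}

We construct a bounded function that, up to delay errors, decreases at every step by a fixed multiple of the distance traveled. It is assembled from one residual for each nonempty set $I\subseteq\T$ of transfers. Write $Q_I(p)=\max_{i\in I}|q_i(p)|$.

In this subsection, we continue each logarithm in \eqref{eq:V} outside the feasible range of $w_s$ by its second-order Taylor polynomial at the nearest endpoint. This makes it strongly concave on $\R$, changes neither $V$ nor $\nabla V$ on $\X$, and keeps \eqref{eq:L} valid. By (A3), we can then write
\[
-V(p)=H(Ap)+\varphi(p).
\]
Here the linear map $A$ lists $w$ and the vectors $p_k$ with strongly convex prices. The function $H$ is differentiable and $\kappa$-strongly convex for some $\kappa>0$, and $\varphi$ is the sum of the remaining, piecewise quadratic, prices.

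\begin{lemma}\label{lem:residual}
There are a constant $C\ge1$ and functions $\rho_I:\X\to\R_+$ with the following properties. For all nonempty $I\subseteq\T$, all $p,p'\in\X$, and all $d_i\ge0$ with $\sum_{i\in I}d_i\le1/(4L)$,
\begin{gather}
C^{-1}Q_I(p)\le\rho_I(p)\le CQ_I(p),\label{eq:compare}\\
\rho_I(p')\le\rho_I(p)-\frac{\sum_{i\in I}d_iq_i(p)^2}{CQ_I(p)}+C\|p'-p-\Delta_I\|_1,\label{eq:decrease}
\end{gather}
where $\Delta_I=\sum_{i\in I}d_iq_i(p)a_i$ and $0/0=0$.
\end{lemma}

\begin{IEEEproof}
There are finitely many sets $I$, so we may fix one. By \eqref{eq:CS} and the Lipschitz bound on $\nabla V$,
\begin{equation}\label{eq:ascent}
V(p+\Delta_I)-V(p)\ge\tfrac12\sum\nolimits_{i\in I}d_iq_i(p)^2 .
\end{equation}
Let $\mathcal L$ be the set of affine functions $\ell\ge V$ on $\R^{KS}$ that are constant along every $a_i$, $i\in I$.

\emph{Step 1: an error bound.} As in \cite{LT92}, we use Hoffman's lemma \cite{Hof52}: if an affine map $F$ has a zero on a polyhedron, then every point $\omega$ of the polyhedron is within a constant times $\|F(\omega)\|_\infty$ of such a zero.

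Cover $\R^{KS}$ by finitely many polyhedra $\Pi$ on which $\nabla\varphi$ is affine. For $p\in\Pi$ and unrestricted $\zeta$, consider the affine map
\[
F(p,\zeta)=\big(\ip{A^{\top}\zeta+\nabla\varphi(p)}{a_i}\big)_{i\in I},\qquad\text{so that}\quad\|F(p,\nabla H(Ap))\|_\infty=Q_I(p).
\]
If $F$ has no zero, its image is a closed polyhedron that misses the origin. Then $Q_I$ is bounded away from zero on $\Pi$.

Otherwise, for each $p\in\Pi$ there is a zero $(\tilde p,\tilde\zeta)$ within a constant times $Q_I(p)$ of $(p,\nabla H(Ap))$. With $H^*$ the convex conjugate of $H$, the function
\[
\ell(x)=H^*(\tilde\zeta)-\ip{\tilde\zeta}{Ax}-\varphi(\tilde p)-\ip{\nabla\varphi(\tilde p)}{x-\tilde p}
\]
belongs to $\mathcal L$. Strong convexity of $H$ and the Lipschitz bound on $\nabla\varphi$ give, for a constant $C_1$,
\begin{equation}\label{eq:EB}
\ell(p)-V(p)\le\frac1{2\kappa}\|\tilde\zeta-\nabla H(Ap)\|_2^2+\frac L2\|p-\tilde p\|_1^2\le C_1Q_I(p)^2 .
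\end{equation}

\emph{Step 2: the case $\mathcal L\ne\emptyset$.} Define $\rho_I=\inf_{\ell\in\mathcal L}\sqrt{\ell-V}$ on $\R^{KS}$. Each function $\Gamma=\ell-V$ is nonnegative with $L$-Lipschitz gradient, so $\|\nabla\Gamma\|_\infty^2\le2L\Gamma$. Hence $\sqrt\Gamma$, and therefore $\rho_I$, is $\sqrt{L/2}$-Lipschitz for $\|\cdot\|_1$. For $i\in I$, we also get $|q_i|=|\ip{\nabla\Gamma}{a_i}|\le2\sqrt{2L\Gamma}$, which gives the lower bound in \eqref{eq:compare}.

The upper bound follows from \eqref{eq:EB} on the polyhedra where $F$ has a zero. On the others, it holds because $Q_I$ is bounded away from zero and $\rho_I$ is bounded on $\X$. Finally, every $\ell\in\mathcal L$ is constant along $\Delta_I$, so
\[
\rho_I(p+\Delta_I)^2=\rho_I(p)^2-\big[V(p+\Delta_I)-V(p)\big].
\]
If $Q_I(p)>0$, then \eqref{eq:ascent} yields $\rho_I(p+\Delta_I)\le\rho_I(p)-\sum_{i\in I}d_iq_i(p)^2/(4\rho_I(p))$. If $Q_I(p)=0$, then $\Delta_I=0$. In both cases, \eqref{eq:compare} and the Lipschitz property give \eqref{eq:decrease} after enlarging $C$.

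\emph{Step 3: the case $\mathcal L=\emptyset$.} By Step 1, $Q_I$ is now bounded away from zero on $\X$. Put $\rho_I=1+\max_\X V-V$. Then \eqref{eq:compare} holds by boundedness. Inequality \eqref{eq:decrease} follows from \eqref{eq:ascent}, because $V$ is Lipschitz on a ball containing $\X$ and all the points $p+\Delta_I$.
\end{IEEEproof}

We now rank the transfers by $|q_i|$ and combine the residuals with geometric weights. Weighted sums of sorted quantities play a similar role for consensus dynamics in \cite{HT13}, and the conclusion is a nonlinear counterpart of the theorem of \cite{GT19}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:length}]
Let $N=|\T|$ and $\Lambda=C^2$, and define
\[
R_j(p)=\min_{|I|\ge j}\Lambda^{-|I|}\rho_I(p),\qquad j=1,\dots,N .
\]
Consider a step from $p=p(n)$ to $p'=p(n+1)$ with $\sum_k\gamma_k(n)P_k\le\beta\le1/(4L)$. By Lemma~\ref{lem:transfer},
\[
p'-p=\sum\nolimits_id_iq_ia_i+\varepsilon(n),\qquad\varepsilon(n)=\sum\nolimits_id_i(\hat q_i-q_i)a_i ,
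\]
where $q_i=q_i(p)$. For this step, label the transfers so that $|q_1|\le\dots\le|q_N|$, and put $x_i=d_i|q_i|$. Let $I_j$ be a set of largest cardinality that attains $R_j(p)$. Evaluating everything at $p$, we claim that
\begin{equation}\label{eq:rank}
I_j\supseteq\{1,\dots,j\}\qquad\text{and}\qquad Q_{I_j}\le\Lambda^N|q_j| .
\end{equation}
Suppose that $i\notin I_j$ and $|q_i|\le Q_{I_j}$. Then \eqref{eq:compare} gives $\rho_{I_j\cup\{i\}}\le CQ_{I_j}\le\Lambda\rho_{I_j}$, so the larger set $I_j\cup\{i\}$ also attains the minimum. This is impossible. Thus $I_j$ is an initial segment of the ordering, and the first claim follows from $|I_j|\ge j$. Comparing $I_j$ with $\{1,\dots,j\}$ gives the second:
\[
Q_{I_j}\le C\rho_{I_j}\le C\Lambda^{N-j}\rho_{\{1,\dots,j\}}\le\Lambda^{N-j+1}|q_j| .
\]

Now $R_j(p')\le\Lambda^{-|I_j|}\rho_{I_j}(p')$. Hence \eqref{eq:decrease} and \eqref{eq:rank} give, with $c=C^{-1}\Lambda^{-2N}$,
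\[
R_j(p')\le R_j(p)-c\,x_j+2C\sum_{i>j}x_i+C\|\varepsilon(n)\|_1 .
\]
Put $\mu=1+4C/c$ and $\Psi=\sum_j\mu^jR_j$. The function $\Psi$ is nonnegative and bounded on $\X$, and it does not depend on the labeling. In the weighted sum of the last inequalities, the coefficient of $x_i$ is
\[
-c\mu^i+2C\sum_{j<i}\mu^j\le-c\mu^i+\frac{2C\mu^i}{\mu-1}\le-\frac c2 .
\]
Since $\delta_n\le2\sum_ix_i+\|\varepsilon(n)\|_1$, there is a constant $C_2$ of the game such that
\begin{equation}\label{eq:length}
\delta_n\le\frac4c\big[\Psi(p(n))-\Psi(p(n+1))\big]+C_2\|\varepsilon(n)\|_1 .
\end{equation}

Set $B=\max\{1,\,2C_2,\,(8/c)\sup_\X\Psi\}$ and $\beta=1/[4L(1+BD)]$. By \eqref{eq:delay}, we have $\|\varepsilon(n)\|_1\le4\beta L\sum_{j=n-D}^{n-1}\delta_j$. Summing \eqref{eq:length} over $n\le m$ gives
\[
\sum_{n\le m}\delta_n\le\frac B2+\frac{BD}{2(1+BD)}\sum_{n\le m}\delta_n\le\frac B2+\frac12\sum_{n\le m}\delta_n ,
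\]
so $\sum_n\delta_n\le B$. If the step bound holds only for $n\ge n_0$, we sum from $n_0$ instead, and the $D$ preceding steps contribute a finite extra term. In both cases $p(n)$ converges. Then $\hat v(n)$ converges as well, and the argument following \eqref{eq:scores} shows that every persistent user plays a best response at the limit.
\end{IEEEproof}

\subsection{The fast-fading case}\label{app:fading}

We apply Lemma~\ref{lem:gradient} to $\bar V$, so from now on $q_i=\ip{\nabla\bar V}{a_i}$. The noise in each transfer carries the same coefficient as its drift, and this allows \eqref{eq:noise} to be checked one user at a time. The power and exponential test functions below are of the kind used in \cite{NNNM26} and \cite{Ben99}, respectively.

We use three standard facts (see, e.g., \cite{HH80}). A nonnegative supermartingale started at $x$ exceeds $\eta$ with probability at most $x/\eta$. A series of nonnegative adapted terms converges a.s.\ where the series of their conditional means does. A martingale-difference series converges a.s.\ where the series of its conditional variances does. We write $\E_n=\E[\,\cdot\mid\F_{n-1}]$, and $C$ denotes deterministic constants that may change from line to line.

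\begin{IEEEproof}[Proof of Theorem~\ref{thm:fading}]
By \eqref{eq:v}, $\|\hat v(n)\|_\infty\le G_n:=C_0(1+\|g(n)\|_1)$ for some constant $C_0\ge1$. The vector $\hat v(n)$ is a supergradient of $V(\,\cdot\,;g(n))$ at $p(n)$. Its conditional mean is thus a supergradient of $\bar V$, and equals $\nabla\bar V(p(n))$ by (A4).

In case (i), $\sum_n\gamma_k(n)^\nu G_n^\nu<\infty$ a.s. In case (ii), $G_n=O(\log n)$ a.s.\ by the Borel--Cantelli lemma. In both cases $\gamma_k(n)G_n\to0$ a.s., so $\delta_n\to0$ by Lemma~\ref{lem:transfer}.

Fix a transfer $i=(k,s,s')$ and put
\[
b_n=\gamma_k(n)\frac{p_{ks}(n)p_{ks'}(n)}{P_k},\qquad
\chi_n=\hat q_i(n)\exp(\theta_i(n))\,\mathbf 1_{\{\gamma_k(n)G_n\le1\}}-q_i(p(n)).
\]
Then $b_n\le P_k\gamma_k(n)$ is $\F_{n-1}$-measurable, and $d_i\hat q_i=b_n(q_i+\chi_n)$ for all large $n$. The bound on $\theta_i$ gives
\[
|\chi_n|\le CG_n,\qquad|\chi_n-(\hat q_i-q_i)|\le C\gamma_k(n)G_n^2,\qquad\text{and so}\quad|\E_n\chi_n|\le C\gamma_k(n).
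\]
Fix rational $\alpha,\eta>0$ and a sign, and put $\xi_n=\pm\chi_n-\alpha$. There is $c>0$ such that $\E_n\xi_n\le-\alpha/2$ whenever $\gamma_k(n)\le c$. To prove \eqref{eq:noise}, it suffices to show that, almost surely,
\begin{equation}\label{eq:goal}
\sup_{n\ge m}\sum_{j=m}^nb_j\xi_j\le\eta\quad\text{for all large }m .
\end{equation}

\emph{Case (i).} Fix $\epsilon>0$ and $m_0$. For $j\ge m_0$, let $b_j'=b_j$ if $\gamma_k(j)\le c$ and $\sum_{l=m_0}^jb_l^\nu\le\epsilon$, and let $b_j'=0$ otherwise. Define $W_{m_0}=0$ and $W_{j+1}=[W_j+b_j'\xi_j]_+$. Taylor's formula for $[x]_+^\nu$ gives
\[
\E_jW_{j+1}^\nu\le W_j^\nu-\tfrac12\nu\alpha\,b_j'W_j^{\nu-1}+C(b_j')^2W_j^{\nu-2}+C(b_j')^\nu\le W_j^\nu+C'(b_j')^\nu .
\]
For the last inequality, the negative term absorbs the next one unless $W_j$ is at most a constant multiple of $b_j'$. The constant $C'$ does not depend on $\epsilon$ or $m_0$.

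It follows that $W_j^\nu+C'\big(\epsilon-\sum_{l=m_0}^{j-1}(b_l')^\nu\big)$ is a nonnegative supermartingale. Hence $\sup_jW_j\le\eta$ with probability at least $1-C'\epsilon/\eta^\nu$. This supremum dominates every sum $\sum_{j=m}^nb_j'\xi_j$ with $m_0\le m\le n$. For large $m_0$, we have $b_j'=b_j$ for all $j\ge m_0$ with probability at least $1-\epsilon$. Letting $\epsilon\to0$ proves \eqref{eq:goal}.

\emph{Case (ii).} By the exponential moment, there is $t_0>0$ such that
\[
\E_j\exp(t\xi_j)\le1-\tfrac12\alpha t+Ct^2\le1\qquad\text{if }0\le t\le t_0\text{ and }\gamma_k(j)\le c .
\]
Decrease $c$ so that $2cP_k/\eta\le t_0$. For $j\ge3$, put $b_j'=b_j\mathbf 1_{\{\gamma_k(j)\log j\le c\}}$. Given $m\ge3$, let $\lambda=(2/\eta)\log m$. Then $\lambda b_j'\le t_0$ for $j\ge m$, so $\exp\big(\lambda\sum_{j=m}^nb_j'\xi_j\big)$ is a supermartingale in $n$. The probability that $\sup_n\sum_{j=m}^nb_j'\xi_j>\eta$ is therefore at most $m^{-2}$. Since $b_j'=b_j$ for all large $j$ a.s., the Borel--Cantelli lemma proves \eqref{eq:goal}.

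\emph{Identification of the limit.} Lemma~\ref{lem:gradient} now shows that $\nabla\bar V(p(n))$ converges a.s.\ to some $v^\infty$. The martingale-difference series
\[
\sum_n\frac{\gamma_k(n)}{1+t_k(n+1)}\big(\hat v_k(n)-\E_n\hat v_k(n)\big)
\]
converges a.s., since its conditional variances sum to at most $C\sup_n\gamma_k(n)<\infty$. Kronecker's lemma then gives \eqref{eq:scores}. As in the proof of Theorem~\ref{thm:set}, every cluster point satisfies \eqref{eq:foc} for $\bar V$ and is an equilibrium of the mean game.

Finally, if $g$ has a density and $p\ne p'$, then $w(p)\ne w(p')$ almost surely. Thus $\bar V$ is strictly concave on $\X$ and the equilibrium is unique, as observed in \cite[Prop.~2]{DMMP15}.
\end{IEEEproof}

\end{document}
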